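# A Short Proof and a Correction of the Riccati Criterion for Exponential Stabilization of Itô Systems with Multiple Input Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear Itô systems with constant coefficients, finitely many input delays, and independent noises multiplying the delayed inputs. Xu and Zhang stated a sufficient and a necessary condition for mean-square exponential stabilization in terms of modified algebraic Riccati equations. We prove their sufficiency theorem, with a misprinted sign restored, under weaker hypotheses. Their necessity theorem is false as stated, as a scalar example shows. It becomes true for all delays and coefficients when one limit of integration, the largest delay, is replaced in each noise channel by that channel's own delay. The corrected condition is necessary and sufficient, and it coincides with the original one when only the most delayed inputs carry noise. The proofs rest on one application of Itô's formula and one maximization over a compact set of matrices.

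## 1. Introduction

Input delays and random input gains occur together when a plant is controlled over a network. Without noise, the delays can be removed by a change of variables. The state is replaced by a predictor that accounts for the inputs already sent, and a feedback is designed for the resulting delay-free system. This is the reduction method of Manitius and Olbrot [8], Kwon and Pearson [7] and Artstein [2].

With multiplicative noise and no delay, stabilization is governed by a generalized Riccati equation; see Wonham [13] and Ait Rami and Zhou [1]. Zhang and Xu [15] treated a single input delay, and Tan, Zhang and Wong [10] gave a delay-dependent Riccati criterion for networked systems. Wang, Zhang and Xie [11] used the stochastic maximum principle for two input channels, one of them delayed. Exact stability tests for a given equation with delayed diffusion appear in the recent work of Appleby and Tai [3] and Briat [4].

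Xu and Zhang [14] considered any number of input delays. Their main result consists of a necessary condition (their Theorem 3) and a sufficient condition (their Theorem 4). Their argument uses a state that anticipates the noise, two finite-horizon optimal control problems, a Lagrange multiplier calculation, and limits of Riccati differential equations with shifted arguments.

This paper gives a direct argument and makes two contributions. First, we prove the sufficiency theorem of [14] in full, after restoring a sign, and without its uniqueness hypothesis. Second, we show that the necessity theorem of [14] is false, so that **it cannot be proved as printed**. We prove a corrected version for every system of the class, and the corrected condition is also sufficient. We also determine exactly when the printed equation is solvable. No optimal control problem is solved, and no existence theorem for Riccati equations is quoted.

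The ingredients have the following sources.

- The predictor is that of [2, 7, 8], and the controller is that of [14].
- Compensating a delayed diffusion by an integral term is standard in the construction of Lyapunov functionals; see Kolmanovskii and Shaikhet [6].
- Obtaining a Riccati solution as an extremal solution of a dissipation inequality goes back to Willems [12]. Trace maximization is used for delay-free stochastic systems in [1].
- The perturbation in Appendix A is a shifted form of Kleinman's Newton step [5]. The shift removes the need for a stabilizing gain to start from.

Section 2 states the problem and the Riccati equations. Section 3 reduces the system and derives the basic identity. Section 4 contains the theorems and the counterexample, and Section 5 concludes. The two theorems are proved in the appendices.

**Notation.** A prime denotes transposition, and $\|\cdot\|$ is the Euclidean or the induced norm. Inequalities between symmetric matrices refer to the semidefinite order. The processes $w_0,\dots,w_r$ are independent scalar standard Brownian motions, and $\mathcal F_t$ is their augmented filtration. Sums over $i$ run from $0$ to $r$.

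## 2. Problem Formulation

The system is

$$
dx(t)=\Big(Ax(t)+\sum_i B_iu(t-h_i)\Big)dt+\sum_i\bar B_iu(t-h_i)\,dw_i(t). \tag{1}
$$

Here $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, the matrices are constant, and $0=h_0\le h_1\le\dots\le h_r$. The initial data are $x(0)=x_0\in\mathbb R^n$ and a bounded continuous input history $\mu$ on $[-h_r,0)$. An input is *admissible* if it is progressively measurable and $E\int_0^T\|u\|^2dt<\infty$ for all $T$.

**Definition 1.** System (1) is *stabilizable at rate* $\gamma>0$ if there is a feedback with deterministic coefficients

$$
u(t)=Lx(t)+\int_{t-h_r}^{t}L(t,s)u(s)\,ds,\qquad t>h_r, \tag{2}
$$

with the following property. For all initial data and every admissible input on $[0,h_r]$, the closed-loop input is admissible and

$$
e^{\gamma t}\big(E\|x(t)\|^2+E\|u(t)\|^2\big)\to0\qquad(t\to\infty).
$$

The system is *mean-square exponentially stabilizable* if this holds for some $\gamma>0$.

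This is Definition 2 of [14]. We display the dependence of the kernel on $t$, which the controller of [14] also has.

For $\alpha\ge0$ put

$$
B=\sum_i e^{-Ah_i}B_i,\qquad A_\alpha=A+\tfrac{\alpha}{2}I .
$$

Given horizons $\tau_0,\dots,\tau_r\ge0$, consider the modified algebraic Riccati equation

$$
0=A_\alpha'\hat P+\hat PA_\alpha-\Pi+I, \tag{3}
$$

$$
P_i=\hat P+\int_0^{\tau_i}e^{A_\alpha'\theta}\,\Pi\, e^{A_\alpha\theta}\,d\theta, \tag{4}
$$

$$
\Omega=I+\sum_i\bar B_i'e^{-A'h_i}P_ie^{-Ah_i}\bar B_i, \tag{5}
$$

$$
K=-\Omega^{-1}B'\hat P,\qquad \Pi=K'\Omega K. \tag{6}
$$

A solution is *positive* if $P_i\ge\hat P>0$ for all $i$. Two choices of horizons matter:

- the *common-horizon equation* has $\tau_i=h_r$ for all $i$, so that all $P_i$ equal one matrix $P$;
- the *channel-wise equation* has $\tau_i=h_i$.

*Remark 1.* The equation of [14] is the common-horizon equation. Theorem 3 there asserts that exponential stabilizability implies a positive solution for $\alpha=0$. Theorem 4 there asserts that a unique positive solution with parameter $\alpha$ yields an exponentially stabilizing controller.

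Three details of the printed statements need mention.

1. The gain is printed without the minus sign in (6), although the finite-horizon gain in [14, Section 3.1] has it. The sign does not affect $\Pi$, but the controller needs it, as $dx=(x+u)dt$ shows.
2. The constant matrix $P$ in $\Omega$ is printed as $P(t)$.
3. Theorem 4 is printed with $\alpha P$ where (3) has $\alpha\hat P$. We cover both versions.

*Problem.* Characterize the mean-square exponential stabilizability of (1) by means of (3)–(6), and give a stabilizing feedback.

We first remove the delays from the drift by the predictor. We then remove them from the Itô correction by adding an integral term to a quadratic form. The resulting identity gives both directions.

## 3. Reduction to a system with delay-free drift

For an admissible input define

$$
z(t)=x(t)+\sum_i\int_{t-h_i}^{t}e^{A(t-s-h_i)}B_iu(s)\,ds. \tag{7}
$$

This process is denoted by $\hat y(t|t)$ in [14]. Any feedback $u=Kz$ has the form (2). Differentiating the integrals and using (1) gives

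$$
dz(t)=\big(Az(t)+Bu(t)\big)dt+\sum_i\bar B_iu(t-h_i)\,dw_i(t). \tag{8}
$$

By the Cauchy–Schwarz inequality, there is a constant $c$ such that

$$
E\|x(t)-z(t)\|^2\le c\int_{t-h_r}^{t}E\|u(s)\|^2ds. \tag{9}
$$

For a symmetric matrix $X$ and $\beta\ge0$, set $\Sigma_\beta(X)=\sum_ie^{\beta h_i}\bar B_i'X\bar B_i$ and

$$
V(t)=e^{\beta t}E\big[z'(t)Xz(t)\big]+\sum_i\int_{t-h_i}^{t}e^{\beta(s+h_i)}E\big[u'(s)\bar B_i'X\bar B_iu(s)\big]ds. \tag{10}
$$

**Lemma 1.** *For every admissible input, $V$ is locally absolutely continuous, and for almost every $t\geq0$*

$$
\dot V(t)=e^{\beta t}E\big[z'(A_\beta'X+XA_\beta)z+2z'XBu+u'\Sigma_\beta(X)u\big], \tag{11}
$$

*where $z$ and $u$ are both evaluated at $t$.*

*Proof.* Apply Itô's formula to $e^{\beta t}z'Xz$ along (8). The stochastic integrals have mean zero, since $E\sup_{t\le T}\|z\|^2$ and $E\int_{-h_r}^T\|u\|^2dt$ are finite. The drift of (8) and the exponential factor give the first two terms of (11). By independence of the $w_i$, the Itô correction is

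$$
e^{\beta t}\sum_iE\big[u'(t-h_i)\bar B_i'X\bar B_iu(t-h_i)\big].
$$

On differentiating the integrals in (10), the lower limits cancel this correction and the upper limits give the last term of (11). ∎

**Lemma 2.** *Let $\alpha\ge0$, $X>0$ and $\Omega>0$. Put $K=-\Omega^{-1}B'X$ and $\Pi=K'\Omega K$, and suppose that*

$$
\Sigma_\alpha(X)\le\Omega,\qquad A_\alpha'X+XA_\alpha<\Pi .
$$

*Then there is $\beta>\alpha$ with the following property. For all initial data, every $t_0\ge0$ and every admissible input on $[0,t_0]$, the feedback $u(t)=Kz(t)$, $t>t_0$, gives*

$$
E\|x(t)\|^2+E\|u(t)\|^2=O(e^{-\beta t}).
$$

*Proof.* With $u=Kz$, equation (8) is a linear stochastic delay equation. It has a unique solution with locally bounded second moments, so the closed-loop input is admissible. Since $XBK=-\Pi$, for $t>t_0$ identity (11) reads $\dot V=e^{\beta t}E[z'M_\beta z]$, where

$$
M_\beta=A_\beta'X+XA_\beta-2\Pi+K'\Sigma_\beta(X)K .
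$$

The hypotheses give $M_\alpha\le A_\alpha'X+XA_\alpha-\Pi<0$. By continuity, $M_\beta<0$ for some $\beta>\alpha$. For this $\beta$,

$$
e^{\beta t}E[z'(t)Xz(t)]\le V(t)\le V(t_0),\qquad t\ge t_0 .
$$

Hence $E\|z(t)\|^2=O(e^{-\beta t})$. The same bound follows for $u=Kz$, and then for $x$ by (9). ∎

The link with (4) is the fundamental theorem of calculus, applied to $\theta\mapsto e^{A_\alpha'\theta}Xe^{A_\alpha\theta}$:

$$
X+\int_0^{h_i}e^{A_\alpha'\theta}(A_\alpha'X+XA_\alpha)e^{A_\alpha\theta}d\theta=e^{\alpha h_i}e^{A'h_i}Xe^{Ah_i}. \tag{12}
$$

## 4. Solution to the *Problem*

We begin with the corrected necessary condition. Its hypothesis does not require the input to be a feedback.

**Theorem 1.** *Let $\alpha\ge0$. Suppose that for $\mu=0$ and every $x_0$ there is an admissible input with*

$$
E\int_0^\infty e^{\alpha t}\big(\|x(t)\|^2+\|u(t)\|^2\big)dt<\infty. \tag{13}
$$

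*Then the channel-wise equation with parameter $\alpha$ has a positive solution.*

*Proof.* See Appendix A.

The sufficient condition holds for both choices of horizons.

**Theorem 2.** *Let $\alpha\ge0$, and let $\tau_i\ge h_i$ for all $i$. Suppose that matrices $P_i\ge\hat P>0$ satisfy (4)–(6) and*

$$
A_\alpha'\hat P+\hat PA_\alpha-\Pi+I\le0. \tag{14}
$$

*Then there is $\beta>\alpha$ such that the feedback $u=Kz$ gives $E\|x(t)\|^2+E\|u(t)\|^2=O(e^{-\beta t})$. This holds for all initial data, and the feedback may be switched on at any fixed time after an arbitrary admissible input.*

*Proof.* See Appendix B.

*Remark 2.* Taking $\tau_i=h_r$ gives Theorem 4 of [14], with the sign in (6). Indeed, (14) follows from (3). It also follows from the version of (3) with $\alpha P$ in place of $\alpha\hat P$, because $P\ge\hat P$. Uniqueness is not used.

**Corollary 1.** *For each $\alpha\ge0$ the following are equivalent.*

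1. *System (1) is stabilizable at some rate $\gamma>\alpha$.*
2. *The hypothesis of Theorem 1 holds.*
3. *The channel-wise equation with parameter $\alpha$ has a positive solution.*

*In particular, (1) is mean-square exponentially stabilizable if and only if the channel-wise equation with $\alpha=0$ has a positive solution. In that case $u=Kz$ stabilizes it.*

*Proof.* Under statement 1, the closed-loop input that starts with $u=0$ on $[-h_r,h_r]$ satisfies (13). Theorem 1 leads from statement 2 to statement 3. Theorem 2 leads from statement 3 to statement 1, with any $\gamma\in(\alpha,\beta)$. ∎

The next example shows that Theorem 1 fails for the common-horizon equation.

**Example 1 (counterexample to [14, Theorem 3]).** Let $h_1=\ln2$ and

$$
dx(t)=\big(x(t)+2u(t)+2u(t-h_1)\big)dt+u(t)\,dw_0(t)+u(t-h_1)\,dw_1(t).
$$

Here $A=1$, $B=3$ and $\Sigma_0(X)=2X$. Apply Lemma 2 with $\alpha=0$, $X=1$ and $\Omega=3$. Then $K=-1$ and $\Pi=3$, and both hypotheses read $2<3$ or $2\le3$. Thus $u=-z$ stabilizes the system exponentially in mean square.

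Suppose that the common-horizon equation with $\alpha=0$ had a solution with $\hat P>0$. Equations (3)–(5) would give

$$
\Pi=2\hat P+1,\qquad P=\hat P+\tfrac32\Pi=4\hat P+\tfrac32,\qquad \Omega=1+P+\tfrac14P=5\hat P+\tfrac{23}{8}.
$$

Hence $\Pi\Omega>10\hat P^2$. But (6) requires $\Pi\Omega=B^2\hat P^2=9\hat P^2$, a contradiction.

The same computation applies if $(B_0,B_1)=(2,2)$ is replaced by $(3,0)$. Then $z=x$, and the stabilizing feedback is simply $u=-x$. So the failure does not depend on how the kernel in (2) is interpreted.

The printed equation does characterize stabilizability, but of a different system.

**Corollary 2.** *The common-horizon equation with $\alpha=0$ has a positive solution if and only if the system*

$$
dx(t)=\Big(Ax(t)+\sum_iB_iu(t-h_i)\Big)dt+\sum_ie^{A(h_r-h_i)}\bar B_iu(t-h_r)\,dw_i(t) \tag{15}
$$

*is mean-square exponentially stabilizable. In particular, Theorem 3 of [14] holds as stated if $\bar B_i=0$ whenever $h_i<h_r$.*

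*Proof.* Write (15) in the form (1) by splitting channel $i$ into a noiseless channel with delay $h_i$ and a driftless channel with delay $h_r$. The matrix $B$ is unchanged, and $e^{-Ah_r}e^{A(h_r-h_i)}\bar B_i=e^{-Ah_i}\bar B_i$. So the channel-wise equation of (15) is the common-horizon equation of (1), and Corollary 1 applies. Under the last assumption, (15) is (1). ∎

*Remark 3.* The discrepancy can be traced to Appendices A and B of [14]. There, an auxiliary state $y$ is driven by the increments $dw_i(t+h_i)$, and $E[y(t)\mid\mathcal F_\theta]$ is differentiated in $t$ as if it had no martingale part. However, the $i$th increment survives the conditioning when $t+h_i<\theta$. The omitted Itô terms correspond to the integral over $[h_i,h_r]$ by which the two versions of (4) differ.

## 5. Conclusions

System (1) is mean-square exponentially stabilizable exactly when the channel-wise Riccati equation has a positive solution. The common-horizon condition of [14] is sufficient, but it need not be necessary when noise enters through a delay shorter than the largest one. Both directions follow from identity (11). The argument uses the independence of the noises and the fact that they multiply only the inputs. Noise multiplying the state is not treated.

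## Appendix A. Proof of Theorem 1

Define the constant matrix

$$
R=I+\sum_i\bar B_i'e^{-A'h_i}\Big(\int_0^{h_i}e^{A_\alpha'\theta}e^{A_\alpha\theta}d\theta\Big)e^{-Ah_i}\bar B_i\ \ge I .
$$

For $X\ge0$ put

$$
\Omega_X=R+\Sigma_\alpha(X),\qquad G_X=B\Omega_X^{-1}B',\qquad \mathcal R(X)=A_\alpha'X+XA_\alpha+I-XG_XX .
$$

Note that $G_Y\le G_X$ when $Y\ge X$. The set

$$
\mathcal S=\{X\ge0:\ \mathcal R(X)\ge0\}
$$

is closed and contains $0$. We show that it has an element of maximal trace, and that this element gives the solution.

*Step 1: $\mathcal S$ is bounded.* Fix $x_0$, take $\mu=0$, and choose an input satisfying (13). By (9) and Fubini's theorem,

$$
J(x_0):=E\int_0^\infty e^{\alpha t}\big(\|z\|^2+u'Ru\big)dt<\infty .
$$

Let $X\in\mathcal S$, and form $V$ with $\beta=\alpha$. Then $V(0)=x_0'Xx_0$. By Fubini's theorem again, the nonnegative function $V$ is integrable on $[0,\infty)$, so $\liminf_{T\to\infty}V(T)=0$.

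Put $v=u+\Omega_X^{-1}B'Xz$. Completing the square in (11) gives

$$
\dot V=e^{\alpha t}E\big[z'\mathcal R(X)z+v'\Omega_Xv-\|z\|^2-u'Ru\big]\ \ge\ -e^{\alpha t}E\big[\|z\|^2+u'Ru\big].
$$

Thus $V(0)\le V(T)+J(x_0)$ for all $T$, and therefore $x_0'Xx_0\le J(x_0)$. The right side does not depend on $X$. Letting $x_0$ run through the coordinate vectors bounds the trace on $\mathcal S$, so $\mathcal S$ is compact.

*Step 2: an element of maximal trace satisfies $\mathcal R(X)=0$.* Let $X$ maximize the trace on $\mathcal S$. Put $N=\mathcal R(X)\ge0$ and $F=A_\alpha-G_XX$. For $\lambda>2\|F\|$ define

$$
\Delta=\int_0^\infty e^{-\lambda t}e^{F't}Ne^{Ft}dt\ \ge0 .
$$

Then

$$
N+F'\Delta+\Delta F=\lambda\Delta,\qquad \|\Delta\|\le\frac{\|N\|}{\lambda-2\|F\|}. \tag{A.1}
$$

Choose $\lambda$ so large that $\lambda\ge\|G_X\|\,\|\Delta\|$, and let $Y=X+\Delta$. Since $G_Y\le G_X$,

$$
\begin{aligned}
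\mathcal R(Y)&\ge A_\alpha'Y+YA_\alpha+I-YG_XY\\
&=N+F'\Delta+\Delta F-\Delta G_X\Delta\\
&=\lambda\Delta-\Delta G_X\Delta\ \ge\ \big(\lambda-\|G_X\|\,\|\Delta\|\big)\Delta\ \ge\ 0 .
\end{aligned}
$$

Hence $Y\in\mathcal S$. Maximality of the trace forces $\Delta=0$, and (A.1) then gives $N=0$.

*Step 3: $X$ gives a positive solution.* If $X\xi=0$, then $0=\xi'\mathcal R(X)\xi=\|\xi\|^2$. So $X>0$.

Set $\hat P=X$ and $\Omega=\Omega_X$. Define $K$ and $\Pi$ by (6), and $P_i$ by (4) with $\tau_i=h_i$. Then $\Pi=XG_XX\ge0$, so $P_i\ge\hat P>0$, and $\mathcal R(X)=0$ is (3). Substituting $\Pi=A_\alpha'X+XA_\alpha+I$ in (4) and using (12) gives

$$
P_i=e^{\alpha h_i}e^{A'h_i}Xe^{Ah_i}+\int_0^{h_i}e^{A_\alpha'\theta}e^{A_\alpha\theta}d\theta .
$$

The right side of (5) is therefore $R+\Sigma_\alpha(X)=\Omega$, as required. ∎

## Appendix B. Proof of Theorem 2

Since $P_i>0$, we have $\Omega\ge I$ and $\Pi\ge0$. By (14), $\Pi>A_\alpha'\hat P+\hat PA_\alpha$. Using first $\tau_i\ge h_i$, and then this inequality with (12), we obtain

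$$
P_i\ \ge\ \hat P+\int_0^{h_i}e^{A_\alpha'\theta}\,\Pi\,e^{A_\alpha\theta}d\theta\ \ge\ e^{\alpha h_i}e^{A'h_i}\hat Pe^{Ah_i}.
$$

Substitution in (5) gives $\Omega\ge\Sigma_\alpha(\hat P)$. Both hypotheses of Lemma 2 thus hold with $X=\hat P$, and its conclusion is the assertion of the theorem. ∎
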